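# A short proof of the breakdown bound for minimum information loss estimates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Breakdown; Cross-spectrum matrix; Minimum covariance determinant; Minimum information loss determinant estimate; Trimmed minimum information loss estimate

## Abstract

Lind, Wiens and Yohai proposed two robust averages of $n$ positive semidefinite Hermitian matrices, each based on a subsample of size $h$, where $n/2\le h\le n$. Their main result is that both have breakdown point at least $(n-h-v)/n$, where $v$ is the number of singular matrices in the sample. We give one short proof for both estimators, with the slightly larger bound $(\min\{h,n-h+1\}-v)/n$. It rests on the fact that a product of numbers, all at least one, bounds each of its factors. The bound holds as well for the approximations computed by concentration steps started from every non-singular member of the sample. For $h=\lceil n/2\rceil$ it is the best possible among scale equivariant estimators when $v=0$, and asymptotically so when $v=o(n)$.

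## 1. Introduction and Summary

Multichannel electroencephalogram recordings are often reduced to one cross-spectrum matrix per subject, and a single faulty recording can then ruin the group average. For such data Lind et al. (2013) introduced the Trimmed Minimum Information Loss (*TMIL*) and Minimum Information Loss Determinant (*MILD*) estimates. Like the Minimum Covariance Determinant estimate of Rousseeuw (1985), these use only the best $h$ of the $n$ observations. Their robustness is expressed by a lower bound on the breakdown point, stated in Theorem 2 of that article for *TMIL* and in Theorem 5 for *MILD*. (Our references are to the version published online in 2012.)

The original proof for *TMIL* treats the smallest and largest eigenvalues separately. For the largest, it follows the computing algorithm, controls each iteration through a root of $\lambda-\log\lambda-1=\alpha$, and accumulates the resulting bounds on determinants. The constant so obtained still depends on the contamination; see the Example in Section 2.2.

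We know of no other published proof, but a general route is offered by the $d$-fullness theory of Vandev (1993), Vandev and Neykov (1998) and Müller and Neykov (2003), surveyed by Müller (2013). It yields bounds of the same form as ours from compactness of the sublevel sets of the loss. Brécheteau et al. (2021) use a similar condition for Bregman divergences. To treat *TMIL* in this way one must verify the compactness and allow for infinite losses. A separate argument is then needed for *MILD*, whose loss is not bounded below as the contaminating matrices vary.

Here we write the *TMIL* criterion as a product of eigenvalues, all at least one. Each eigenvalue then lies between one and the product. This places the estimate between two fixed multiples of an uncontaminated observation, and so excludes both kinds of breakdown at once. The same two multiples work for *MILD*. The proof needs no iteration, no compactness and no study of sublevel sets.

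Two ingredients are borrowed. The comparison of the optimal subsample with a clean one is standard; see Rousseeuw (1985) and Lopuhaä and Rousseeuw (1991). The use of a determinant to bound the largest eigenvalue, given a lower bound on the others, appears in Lind et al. (2013), whose argument for *MILD* is the closest to ours. Our contribution is to take the eigenvalues relative to the members of the subsample. The *TMIL* criterion itself then supplies the required bound.

Section 2 contains the definitions and statements. The proofs, collected in the Appendix, use only elementary linear algebra and the inequality $\log\lambda\le\lambda-1$.

## 2. The TMIL and MILD estimates

A sample is a list $\mathcal S=\{\mathbf S_j\}_{j=1}^n$ of $p\times p$ positive semidefinite Hermitian matrices, and $v(\mathcal S)$ is the number of its singular members. We write $|\mathbf A|$ for the determinant, $\mathbf A>\mathbf 0$ if $\mathbf A$ is positive definite, and $\mathbf A\le\mathbf B$ if $\mathbf B-\mathbf A$ is positive semidefinite. An integer $h$ with $n/2\le h\le n$ is fixed, and $H$ and $K$ always denote $h$-element subsets of $\{1,\dots,n\}$. Put

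$$\mathbf T_H=\sum_{j\in H}\mathbf S_j .$$

For $\boldsymbol\Sigma>\mathbf 0$ the information loss is

$$\Delta(\mathbf S,\boldsymbol\Sigma)=\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf S)-\log|\boldsymbol\Sigma^{-1}\mathbf S|-p,$$

with the value $+\infty$ when $\mathbf S$ is singular.

**Definition 1** (Lind et al., 2013). A *TMIL* estimate is a matrix $\boldsymbol\Sigma>\mathbf 0$ minimizing the average of the $h$ smallest of the losses $\Delta(\mathbf S_j,\boldsymbol\Sigma)$. A *MILD* estimate is a matrix $\boldsymbol\Sigma>\mathbf 0$ of least determinant, subject to the side condition that $\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf T_H)=hp$ for some $H$ with $\mathbf T_H>\mathbf 0$.

Lind et al. (2013) also define the estimates, equivalently, as subsample averages. We restate this equivalence in multiplicative form, and include its proof for completeness. Whenever the denominators are non-zero, let

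$$r_j(H)=\frac{|\mathbf T_H|}{|\mathbf S_j|}\quad (j\in H),\qquad R(H)=\prod_{j\in H}r_j(H).$$

**Lemma 1.** *If at least $h$ members of the sample are non-singular, then both estimates exist. They are the averages $\mathbf T_H/h$, where*

(i) *for TMIL, $H$ minimizes $R(H)$ among the sets indexing only non-singular members;*

(ii) *for MILD, $H$ minimizes $|\mathbf T_H|$ among the sets with $\mathbf T_H>\mathbf 0$.*

### 2.1. Computing the estimates

In practice the minimizers are approximated by concentration steps of the kind introduced by Rousseeuw and van Driessen (1999). The procedures of Lind et al. (2013) are the following, with each run continued to convergence.

**Algorithm 1.**

**Initialization** Start one run from $\boldsymbol\Sigma=\mathbf S_a$ for each non-singular member $\mathbf S_a$ of the sample.

**Iterative step** Let $H$ index the $h$ smallest values of $\Delta(\mathbf S_j,\boldsymbol\Sigma)$ for *TMIL*, or of $\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf S_j)$ for *MILD*, and replace $\boldsymbol\Sigma$ by $\mathbf T_H/h$. Do this one or more times in each run.

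**Output** Among the final sets of the runs, choose $H$ with the smallest $R(H)$ for *TMIL*, or the smallest $|\mathbf T_H|$ for *MILD*. Return $\mathbf T_H/h$.

### 2.2. Breakdown properties

We use the replacement breakdown point of Donoho and Huber (1983), as do Lind et al. (2013). Failure of the estimate to exist is counted as breakdown.

**Definition 2.** An estimator $\hat{\boldsymbol\Sigma}$ *withstands $m$ replacements* at $\mathcal S$ if there is a finite $c\ge1$ such that, at every sample $\mathcal S^\dagger$ differing from $\mathcal S$ in at most $m$ positions, $\hat{\boldsymbol\Sigma}(\mathcal S^\dagger)$ exists and has all its eigenvalues in $[1/c,c]$. The breakdown point $\varepsilon^\dagger(\hat{\boldsymbol\Sigma},\mathcal S)$ is $m/n$ for the least $m\ge0$ at which this fails.

An estimator is *scale equivariant* if multiplying the whole sample by $t>0$ multiplies the estimate by $t$. The benchmark for such estimators is Lemma 1 of Lind et al. (2013); see Davies and Gather (2005) for the underlying principle. We give it with their argument, and with the rounding which that argument requires. It is used only to judge the optimality of our bound.

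**Lemma 2.** *If $\hat{\boldsymbol\Sigma}$ is scale equivariant and $z\ge0$ members of $\mathcal S$ are zero matrices, then $\varepsilon^\dagger(\hat{\boldsymbol\Sigma},\mathcal S)\le\lceil (n-z)/2\rceil/n$.*

The following theorem contains Theorems 2 and 5 of Lind et al. (2013).

**Theorem 1.** *Let $\mathcal S$ be any sample of $n$ positive semidefinite Hermitian matrices, and let $n/2\le h\le n$. If $\hat{\boldsymbol\Sigma}$ is the TMIL or the MILD estimator, with ties resolved in any manner, then*

$$\varepsilon^\dagger(\hat{\boldsymbol\Sigma},\mathcal S)\ \ge\ \frac{\min\{h,\,n-h+1\}-v(\mathcal S)}{n}\ \ge\ \frac{n-h-v(\mathcal S)}{n}.\tag{1}$$

For $h=\lceil n/2\rceil$ the middle term is $(\lceil n/2\rceil-v(\mathcal S))/n$. By Lemma 2, no scale equivariant estimator can then do better by more than $v(\mathcal S)/n$. The breakdown point is thus maximal when $v(\mathcal S)=0$, and asymptotically maximal when $v(\mathcal S)=o(n)$.

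Since the original proof for *TMIL* is phrased in terms of the computed approximation, we cover that reading of the result too.

**Theorem 2.** *For $\mathcal S$ and $h$ as in Theorem 1, the bound (1) holds for the output of either version of Algorithm 1, however ties are resolved and however many steps (at least one) are taken in each run.*

The proof uses just one run, started from an uncontaminated member. The next example shows why the constant cannot be built from all of the starts.

**Example.** Take $p=1$, $n=6$, $h=3$ and a sample of six ones, and replace one member by $t>1$. The first step of the run started from $t$ gives the average $(t+2)/3$. The constant $\beta$ in (A.5) of Lind et al. (2013) is at least the largest determinant of such a starting average. It is therefore unbounded as $t\to\infty$, although only one member has been replaced. Theorems 1 and 2 show that the conclusion drawn there is nevertheless correct.

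## Appendix. Derivations

**Proof of Lemma 1.** For $\mathbf A,\boldsymbol\Sigma>\mathbf 0$, the loss $\Delta(\mathbf A,\boldsymbol\Sigma)$ is the sum of $\lambda-1-\log\lambda$ over the eigenvalues of $\boldsymbol\Sigma^{-1/2}\mathbf A\boldsymbol\Sigma^{-1/2}$. It is therefore non-negative, and vanishes exactly when $\boldsymbol\Sigma=\mathbf A$. For the sets $H$ allowed in (i) and (ii) respectively, expanding the logarithms gives

$$\frac1h\sum_{j\in H}\Delta(\mathbf S_j,\boldsymbol\Sigma)=\Delta(\mathbf T_H/h,\boldsymbol\Sigma)+\frac1h\log R(H)-p\log h,\tag{A.1}$$

$$\log|\boldsymbol\Sigma|+\frac1h\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf T_H)-p=\Delta(\mathbf T_H/h,\boldsymbol\Sigma)+\log|\mathbf T_H|-p\log h.\tag{A.2}$$

The *TMIL* estimate minimizes the left side of (A.1) jointly in $H$ and $\boldsymbol\Sigma$, and sets indexing a singular member give $+\infty$. This proves (i). Under the *MILD* side condition, which $\boldsymbol\Sigma=\mathbf T_H/h$ satisfies, the left side of (A.2) is $\log|\boldsymbol\Sigma|$. This proves (ii). □

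**Proof of Lemma 2.** Split the non-zero members into two groups, each of size at most $m=\lceil(n-z)/2\rceil$. Form one sample by multiplying the first group by $t$, and another by dividing the second group by $t$. Each requires at most $m$ replacements. The first sample is $t$ times the second, and so the same is true of the estimates. For $t>c^2$ they cannot both have their eigenvalues in $[1/c,c]$. □

**Proof of Theorem 1.** In any sample, let $j\in H$ and $\mathbf S_j>\mathbf 0$. Since $\mathbf T_H\ge\mathbf S_j$, the eigenvalues of $\mathbf S_j^{-1/2}\mathbf T_H\mathbf S_j^{-1/2}$ are all at least one, and so none exceeds their product $r_j(H)$. Thus

$$r_j(H)\ge1\qquad\text{and}\qquad \mathbf S_j\le\mathbf T_H\le r_j(H)\,\mathbf S_j.\tag{A.3}$$

Now let $\mathcal S^\dagger$ differ from $\mathcal S$ in at most $m$ positions, where $m+v(\mathcal S)<\min\{h,n-h+1\}$, and compute $\mathbf T$, $r$ and $R$ from $\mathcal S^\dagger$. Call an index *good* if its matrix is unchanged and non-singular. At least $h$ indices are good, and fewer than $h$ are not. Hence $\hat{\boldsymbol\Sigma}(\mathcal S^\dagger)=\mathbf T_H/h$ with $H$ as in Lemma 1, some $j\in H$ is good, and $j$ belongs to a set $K$ of $h$ good indices. Since $H$ is optimal and every factor of $R$ is at least one,

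$$\begin{aligned}
r_j(H)&\le R(H)\le R(K)&&\text{for }TMIL,\\
r_j(H)&\le r_j(K)\le R(K)&&\text{for }MILD.
\end{aligned}$$

In both cases (A.3) gives

$$\mathbf S_j\ \le\ h\,\hat{\boldsymbol\Sigma}(\mathcal S^\dagger)\ \le\ R(K)\,\mathbf S_j.$$

The outer matrices are positive definite and involve only members of $\mathcal S$, and there are finitely many pairs $(j,K)$. So the estimator withstands $m$ replacements, which is the first inequality in (1). The second holds because $h\ge n-h$. □

**Proof of Theorem 2.** Take $\mathcal S^\dagger$ and the good indices as in the preceding proof. Every $H$ contains a good index, so $\mathbf T_H>\mathbf 0$ and all steps are defined. The *TMIL* steps select only non-singular members, since at least $h$ of the losses are finite.

Let $F(H,\boldsymbol\Sigma)$ be the left side of (A.1) for *TMIL*, and of (A.2) for *MILD*. Each step minimizes $F$ first over $H$ and then over all $\boldsymbol\Sigma>\mathbf 0$, and the output comes from the run with the smallest final $F$. Choose a set $K$ of good indices and $a\in K$. Comparison with the run started from $\mathbf S_a$ shows that the output set $H$ satisfies

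$$F(H,\mathbf T_H/h)\le F(K,\mathbf S_a).$$

The right side is one of finitely many real numbers determined by $\mathcal S$ and $h$. By (A.1) and (A.2) there is therefore a constant $C=C(\mathcal S,h)$ such that $R(H)\le C$ for *TMIL* and $|\mathbf T_H|\le C$ for *MILD*. For a good $j\in H$ this gives $r_j(H)\le C$ or $r_j(H)\le C/|\mathbf S_j|$ respectively, and (A.3) completes the proof as before. □
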